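\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}
\def\<{\langle}
\def\>{\rangle}
\def\En{\mathcal{E}}
\def\Id{\mathrm{Id}}
\def\ii{\mathrm{i}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{ex*}{Example}

\begin{document}

\title{A necessary and sufficient condition \\ for Poisson asymptotics of random projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterise the large collections of points on a high-dimensional sphere whose projection
onto a uniformly random direction is asymptotically Poisson near a fixed level. Whenever the
Poisson limit holds, it holds in total variation on bounded windows. We also compute the total
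variation distance up to an explicit error term. Finally, for points with small coordinates, we
extend the sufficient condition of Benjamini, Schramm and Sodin to random vectors with
i.i.d.\ standardised entries of bounded density.
\end{abstract}

\section{Introduction}

Consider unit vectors $x_1,\dots,x_n\in\RR^d$, not necessarily distinct, and put
$\rho_{ij}=\<x_i,x_j\>$. Limits are taken along a sequence of such configurations with
$n,d\to\infty$. Let $U$ be distributed according to the uniform probability measure $\sigma$ on
$S^{d-1}$. For a fixed level $a\in\RR$, set
\[ X=\sqrt d\,U~,\qquad H_j=\<x_j,X\>~,\qquad \xi_a=\sum_{j=1}^n\delta_{n(H_j-a)}~. \]
We compare $\xi_a$ with the Poisson process $\eta$ of constant intensity
$\phi(a)=(2\pi)^{-1/2}e^{-a^2/2}$. Benjamini, Schramm and Sodin \cite{BSS} showed that
$\xi_a(B)\to\eta(B)$ in distribution for each bounded Borel set $B$, provided that for every
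$\eps>0$
\begin{equation}\label{eq:bss}
\sum_{i<j:\ |\rho_{ij}|\ge\eps} w(\rho_{ij})=o(n^2)~,\qquad
w(\rho)=\min\big(n,(1-|\rho|)^{-1/2}\big)~.
\end{equation}

Our main result replaces (\ref{eq:bss}) with a condition that is also necessary. For $L>0$ let
$I=[-L,L]$, let $\mu=2L\phi(a)$, and let $\Pi\sim\mathrm{Pois}(\mu)$. Denote by $D_L$ the total
variation distance between the laws of the point processes $\xi_a|_I$ and $\eta|_I$. The point
$x_j$ contributes to $\xi_a(I)$ when $U$ falls in the zone
\[ Z_j=\big\{u\in S^{d-1}:\ |\sqrt d\,\<x_j,u\>-a|\le L/n\big\}~. \]
Define
\[ m_p=\frac1{n^2}\sum_{i,j=1}^n\rho_{ij}^p\quad(p=1,2)~,\qquad
\kappa_L=\sum_{i=1}^n\sigma\Big(Z_i\cap\bigcup_{j\ne i:\ |\rho_{ij}|\ge1/2}Z_j\Big)~. \]

\begin{thm}\label{t:1}
For any $a\in\RR$ and any sequence of configurations with $n,d\to\infty$, the following are
equivalent:
\begin{enumerate}
\item[(i)] $\xi_a([-L,L])\to\mathrm{Pois}(2L\phi(a))$ in distribution for every $L>0$;
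\item[(ii)] $D_L\to0$ for every $L>0$;
\item[(iii)] $m_2\to0$, and $\kappa_L\to0$ for every $L>0$.
\end{enumerate}
\end{thm}

In words, the limit is Poisson exactly when most pairs of points are nearly orthogonal and the
zone of a typical point is almost disjoint from the union of the zones of its neighbours.

\begin{ex*}
Let $n=\ell^2$, $d=2\ell$, $\Lambda=\sqrt{\log\ell}$, and take the points
\[ e_{2p-1}\cos(q\Lambda/n)+e_{2p}\sin(q\Lambda/n)~,\qquad 1\le p,q\le\ell~, \]
which lie on $\ell$ mutually orthogonal arcs. The sum in (\ref{eq:bss}) is of order
$n^2\sqrt{\log\ell}$, even after any $o(n)$ points are deleted. Nevertheless (iii) holds. Indeed,
$m_2\le1/\ell$. If $U\in Z_i\cap Z_j$ for two points of one arc, then the component of $X$ along
the tangent to this arc at $x_i$ is $O(1/\Lambda+\Lambda/\ell)$. This component and $H_i$ have a
bounded joint density, so $\kappa_L=O(1/\Lambda+\Lambda/\ell)$.
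\end{ex*}

The second result is non-asymptotic. Let $w_a(\rho)=1$ if $a\ne0$ and $\rho<0$, and let
$w_a(\rho)=w(\rho)$ otherwise. Put
\begin{gather*}
\En=\frac1{n^2}\sum_{i\ne j}|\rho_{ij}|^3\,w_a(\rho_{ij})~,\\
\alpha=-\frac{a^4-6a^2+3}{4d}~,\qquad
\beta=a^2m_1+\frac{(a^2-1)^2}2\Big(m_2-\frac1d\Big)~.
\end{gather*}

\begin{thm}\label{t:2}
There is a constant $C=C(a,L)$ such that, for every configuration,
\[ \Big|D_L-\tfrac12\,\EE\big|\alpha(\Pi-\mu)+\tfrac\beta2\big((\Pi-\mu)^2-\Pi\big)\big|\Big|
\le C\Big(\En+\frac1n+a^2m_1\sqrt{m_2}\Big)~. \]
In particular, $D_L\le C(a^2m_1+m_2+\En)$.
\end{thm}

The last bound tends to zero under (\ref{eq:bss}).

\begin{ex*}
For the $2^d$ vertices of the cube $\{\pm d^{-1/2}\}^d$ and $a\ne0$, we have $m_1=0$, $m_2=1/d$
and $\En=O(d^{-3/2})$. Hence
\[ D_L=\frac{|a^4-6a^2+3|}{8d}\,\EE|\Pi-\mu|+O(d^{-3/2})~. \]
\end{ex*}

The third result does not require rotation invariance.

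\begin{thm}\label{t:3}
In the definition of $\xi_a$, let $X$ have independent coordinates with a fixed common law of mean
zero, variance one and bounded density. Assume (\ref{eq:bss}), and assume that
$n^{-1}\sum_j\|x_j\|_\infty\to0$. Then $D_L\to0$ for all fixed $a$ and $L$. If $a\ne0$, the pairs
with $x_i=-x_j$ may be left out of (\ref{eq:bss}).
\end{thm}

All three proofs use the sieve of Section~\ref{s:sieve}. Earlier work and the sources of the
methods are discussed in Section~\ref{s:rem}.

\section{A sieve}\label{s:sieve}

We start from a classical formula (cf.\ \cite[Lemma~1]{BSS}). The inner products of $\sqrt d\,U$
with $k\le d-2$ linearly independent vectors with Gram matrix $M$ have joint density
\begin{equation}\label{eq:dens}
p(h)=\frac{c_{d,k}}{\sqrt{\det M}}\Big(1-\frac{\<M^{-1}h,h\>}d\Big)_+^{\frac{d-k-2}2},\quad
c_{d,k}=\frac{\Gamma(\frac d2)}{\Gamma(\frac{d-k}2)(\pi d)^{k/2}}~.
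\end{equation}
Since $c_{d,k}\le(2\pi)^{-k/2}$, the vector $X=\sqrt d\,U$ has the following property with $K=1$.
\begin{itemize}
\item[(B)] The orthogonal projection of $X$ onto any subspace of dimension $k\le d-2$ has a density
bounded by $K^k$.
\end{itemize}
In this section $X$ is any random vector satisfying (B). Constants $C,c>0$ may depend on $a,L,K$
and may change from line to line. We write $\EE[Y;A]=\EE[Y\1_A]$.

Let $t_j=n(H_j-a)$, $W=\{j:t_j\in I\}$ and $N=|W|=\xi_a(I)$. A set $S$ of $k$ indices is
\emph{good} if $|\rho_{ij}|\le1/(2k)$ for all distinct $i,j\in S$. The Gram matrix of a good set
has spectrum in $[1/2,3/2]$, and subsets of good sets are good. A \emph{good tuple} is an ordering
of a good set. Let $T_k$ be the number of good $k$-subsets of $W$, and let
\[ r_k(t)=n^{-k}\sum_{J\text{ good $k$-tuple}}p_J(a\1+t/n)~,\qquad t\in I^k~, \]
where $p_J$ is the density of $(H_j)_{j\in J}$ and $\1=(1,\dots,1)$. We set $T_0=r_0=1$. By (B),
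for $k\le d-2$ and good $J$,
\begin{equation}\label{eq:crude}
p_J\le C^k~,\qquad \EE T_k=\frac1{k!}\int_{I^k}r_k\le\frac{C^k}{k!}~.
\end{equation}
A \emph{$k$-edge} is an ordered pair of distinct indices with $|\rho_{ij}|>1/(2k+2)$. Let $A_k$ be
the event that $W$ contains a $k$-edge.

Let $f$ be a measurable function of a finite point measure on $I$, with values in $[0,1]$. Define
\[ \hat f(s_1,\dots,s_k)=\sum_{R\subset\{1,\dots,k\}}(-1)^{k-|R|}f\Big(\sum_{u\in R}\delta_{s_u}\Big)~, \]
so that $|\hat f|\le2^k$. By M\"obius inversion, the value of $f$ on a configuration is the sum of
$\hat f$ over its subconfigurations. Applying this to the Poisson process of intensity $z\phi(a)$
gives
\begin{equation}\label{eq:pois}
\sum_{k\ge0}\frac{(z\phi(a))^k}{k!}\int_{I^k}\hat f
=\EE\big[f(\eta|_I)\,z^{\eta(I)}e^{(1-z)\mu}\big]~,\qquad z>0~.
\end{equation}

\begin{lemma}\label{l:sieve}
For $1\le m\le d-2$,
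\[ \Big|\EE f(\xi_a|_I)-\sum_{k=0}^m\frac1{k!}\int_{I^k}\hat f\,r_k\Big|
\le2\sum_{k=1}^{m-1}3^k\,\EE[T_k;A_k]+\frac{C^m}{m!}~. \]
\end{lemma}

\begin{proof}
The left-hand side is $|\EE\Delta|$, where
\[ \Delta=f(\xi_a|_I)-\sum_{S\subset W\text{ good},\ |S|\le m}\hat f\big((t_j)_{j\in S}\big)~. \]
If $W$ is good and $N\le m$, then $\Delta=0$. Otherwise, let $\ell+1$ be the least size of a subset
of $W$ that is absent from the sum, so that $1\le\ell\le m$. All $\ell$-subsets of $W$ are good,
and every smaller subset lies in one of them. Hence
$1\le\sum_{k\le\ell}2^kT_k\le3^\ell T_\ell$, and
\[ |\Delta|\le1+\sum_{k=0}^m2^kT_k\le2\sum_{k=\ell}^m3^kT_k~. \]
If $\ell<m$, then some $(\ell+1)$-subset of $W$ is not good, so $A_k$ occurs for all $k\ge\ell$.
The term $k=m$ is bounded by (\ref{eq:crude}).
\end{proof}

Since $D_L=\sup_f|\EE f(\xi_a|_I)-\EE f(\eta|_I)|$, we may compare the lemma with (\ref{eq:pois})
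at $z=1$, pass to the limit, and then let $m\to\infty$. This gives the following.

\begin{cor}\label{c:sieve}
If $r_k\to\phi(a)^k$ in $L^1(I^k)$ and $\EE[T_k;A_k]\to0$ for every fixed $k\ge1$, then $D_L\to0$.
\end{cor}

The second hypothesis is stronger than $\PP(A_k)\to0$. The difficulty is that $k$ points in the
window may force into it many others that lie near their span. We deal with this in two ways.
Lemma~\ref{l:flag} is used for Theorems~\ref{t:2} and~\ref{t:3}, and Lemma~\ref{l:cover} is used
for Theorem~\ref{t:1}.

\begin{lemma}\label{l:flag}
For $1\le k\le d/2-4$,
\[ \EE[T_k;A_k]\le\frac{C^k}{k!}\cdot\frac1{n^2}\sum_{i\ne j}|\rho_{ij}|^3w(\rho_{ij})~. \]
If $a\ne0$ and $n\ge2L/|a|$, the pairs with $\rho_{ij}=-1$ may be omitted. If in addition
$X=\sqrt d\,U$, then $w$ may be replaced by $w_a$.
\end{lemma}

\begin{proof}
For a set of indices $R$, let $G_{ij}(R)$ be the Gram determinant of the projections of
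$(x_s)_{s\in R}$ onto $\{x_i,x_j\}^\perp$, with $G_{ij}(\emptyset)=1$. Call $(i,j,R)$ a
\emph{flag} if $(i,j)$ is a $k$-edge, $k-2\le|R|\le k$, and $G_{ij}(R)\ge4^{-k}$. Let $F$ be the
number of flags with all indices in $W$. We first show that
\begin{equation}\label{eq:flag}
T_k\1_{A_k}\le256(k+1)^2F~.
\end{equation}

Suppose that $W$ contains $e\ge1$ $k$-edges. Take one of them, $(i,j)$, and a good $k$-set
$S\subset W$. Projection onto $\{x_i,x_j\}^\perp$ changes the Gram matrix of $S$ by a matrix of
rank at most two, so at least $k-2$ eigenvalues remain $\ge1/2$. For $k\ge2$, the principal minors
of order $k-2$ therefore add up to at least $2^{2-k}$. Thus some $R\subset S$ of size $k-2$ has
$G_{ij}(R)\ge4^{1-k}$. For $k=1$, start from $R=\emptyset$.

Let $V$ be the span of $x_i$, $x_j$ and $(x_s)_{s\in R}$. As long as some $s\in S$ satisfies
$\operatorname{dist}(x_s,V)^2\ge1/2$, add it to $R$ and update $V$. This happens at most twice, and
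each time $G_{ij}(R)$ is multiplied by at least $1/2$. We end with a flag $(i,j,R)$ such that
\[ S\setminus R\subset Y=\{s\in W:\ |P_Vx_s|^2>1/2\}~, \]
where $P_V$ is the orthogonal projection onto $V$.

If $|R|=k$, the flag determines $S$. Otherwise it arises from at most $|Y|^2$ sets $S$, and
$\dim V\le k+1$. The Cauchy--Schwarz inequality for the matrices $P_V$ and
$\sum_{s\in Y}x_sx_s^T$ gives the first of the inequalities
\[ \frac{|Y|^2}{4(k+1)}\le\sum_{s,s'\in Y}\rho_{ss'}^2\le|Y|+e+\frac{|Y|^2}{4(k+1)^2}~. \]
Hence $|Y|^2\le8(k+1)(|Y|+e)$, and so $|Y|^2\le256(k+1)^2e$. There are $eT_k$ choices of $(i,j)$
and $S$, and (\ref{eq:flag}) follows.

Now fix a flag, with $|R|=\ell$ and $\rho=\rho_{ij}$. Its $\ell+2$ vectors have Gram determinant at
least $(1-\rho^2)4^{-k}$. If $x_j$ is removed, the Gram determinant is at least $4^{-k}$. Applying
(B) to these two families, we get
\[ \PP\big(\{i,j\}\cup R\subset W\big)\le C^kn^{-\ell-2}w(\rho)~. \]
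There are at most $n^\ell/\ell!\le k^2n^\ell/k!$ sets $R$ of size $\ell$, and
$1\le(2k+2)^3|\rho|^3$ on $k$-edges. Summing over flags proves the first assertion.

If $a\ne0$ and $n\ge2L/|a|$, then $i,j\in W$ implies $|H_i+H_j|\ge|a|$. This is impossible when
$\rho=-1$. When $-1<\rho<0$, it implies that the quadratic form in (\ref{eq:dens}), for the
$\ell+2$ vectors of the flag, is at least $a^2/(2+2\rho)$. As $\ell+4\le d/2$, the last factor in
(\ref{eq:dens}) is then at most $\exp(-a^2/(8+8\rho))$, which absorbs $(1-\rho^2)^{-1/2}$.
\end{proof}

\section{Proof of Theorem \ref{t:1}}

Here $X=\sqrt d\,U$, and constants may also depend on $k$. The key lemma controls $T_k$, which can
be as large as $\binom Nk$, by the tail of the first moment of $N$. It assumes nothing about the
points.

\begin{lemma}\label{l:cover}
Fix $k\ge1$. If $n$ and $d$ are large enough in terms of $a,L,k$, then for all $\lambda>0$
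\[ \EE[T_k;N>\lambda]\le C\lambda^{k-1}\,\EE[N;N>\lambda/2]+C/\lambda~. \]
\end{lemma}

\begin{proof}
As $T_1=N$, we may assume $k\ge2$. Write $U=Ou$, where $O:\RR^{k+1}\to\RR^d$ is a uniformly random
linear isometry and $u$ is an independent uniform point of $S^k$. Then $H_j=h_j(u)=\<y_j,u\>$,
where $y_j=\sqrt d\,O^Tx_j$. The gradient of $h_j$ on $S^k$ satisfies
$|\nabla h_j|^2=|y_j|^2-h_j^2$. Let $T^*$ be the number of $k$-sets $S\subset W$ such that, at the
point $u$,
\begin{equation}\label{eq:trans}
1<|\nabla h_j|<2\quad(j\in S)~,\qquad|\det(\nabla h_j)_{j\in S}|>1~.
\end{equation}

Condition on $U$ and $u$, and let $S\subset W$ be a good $k$-set. Since $|\<x_j,U\>|\le C/\sqrt d$
for $j\in W$, the Gram matrix $M'$ of the projections of $(x_j)_{j\in S}$ onto $U^\perp$ has
spectrum in $[1/4,3/2]$. The restriction $O:u^\perp\to U^\perp$ is a uniformly random isometry.
Hence the matrix $(\nabla h_j)_{j\in S}$ is distributed as $G\sqrt{M'}$, where $G/\sqrt d$ is a
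$k\times k$ corner of a Haar orthogonal matrix of order $d-1$. As $d\to\infty$, $G$ tends in law to
a standard Gaussian matrix. The conditions (\ref{eq:trans}) define a non-empty open set of
matrices, so by compactness in $M'$ they hold with conditional probability at least $c$. Therefore
\begin{equation}\label{eq:star}
\EE[T_k;N>\lambda]\le C\,\EE[T^*;N>\lambda]~.
\end{equation}

Now fix $O$, and regard $N$ and $T^*$ as functions on $S^k$. Call $j$ \emph{regular} if
$a^2+1/2\le|y_j|^2\le a^2+5$. For large $n$, the sets counted by $T^*$ consist of regular indices.
Let $B$ be a cap of geodesic radius $r\le5\pi$, and let $2B$ be the concentric cap of radius $2r$
(a cap of radius at least $\pi$ is the whole sphere). Let $\ell_j$ be the length of
$h_j(B)\cap(a+I/n)$.

If $j$ is regular and $h$ belongs to this intersection, then $\{h_j=h\}$ is a $(k-1)$-sphere of
radius at least $c$ that meets $B$. Its part in $2B$ thus has $(k-1)$-volume at least $cr^{k-1}$.
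Since $|\nabla h_j|\le C$, the coarea formula gives
\[ \ell_j\le Cr^{1-k}\int_{2B}\1_{\{j\in W\}}~. \]
If (\ref{eq:trans}) holds at some point, then $(y_j)_{j\in S}$ are linearly independent. The map
$(h_j)_{j\in S}:S^k\to\RR^k$ is then at most two-to-one, because its fibres lie on lines. By the
area formula, $S$ contributes at most $2\prod_{j\in S}\ell_j$ to $\int_BT^*$. Consequently
\begin{equation}\label{eq:rh}
\int_BT^*\le2\Big(\sum_{j\text{ regular}}\ell_j\Big)^k
\le Cr^k\Big(\frac1{|2B|}\int_{2B}N\Big)^k~.
\end{equation}
Since $\ell_j\le2L/n$, the first inequality also gives $\int_{S^k}T^*\le2(2L)^k$.

Let $\bar N$ be the average of $N$ over $S^k$, and suppose that $\bar N<\lambda$. Almost every
point of $\{N>\lambda\}$ has a neighbourhood on which $N$ is constant. Around each such point take
the largest cap on which the average of $N$ equals $\lambda$. Its radius is less than $\pi$, and
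the average over every larger concentric cap is less than $\lambda$. By Vitali's lemma, there are
disjoint caps $B_s$ in this family such that the caps $5B_s$ cover almost all of $\{N>\lambda\}$.
From $\int_{B_s}N=\lambda|B_s|$ we get $\lambda|B_s|\le2\int_{B_s}N\1_{\{N>\lambda/2\}}$. Applying
(\ref{eq:rh}) to each $5B_s$, we obtain
\[ \int_{\{N>\lambda\}}T^*\le C\lambda^k\sum_s|B_s|
\le C\lambda^{k-1}\int_{S^k}N\1_{\{N>\lambda/2\}}~. \]
The remaining case $\bar N\ge\lambda$ has probability at most $\EE N/\lambda\le C/\lambda$, and
there we use $\int T^*\le2(2L)^k$. Averaging over $O$ and using (\ref{eq:star}) completes the proof.
\end{proof}

By (\ref{eq:dens}), $\EE N\to\mu$. If $m_2\to0$, then all but $o(n^k)$ of the $k$-tuples have Gram
matrix $\Id+o(1)$. So (\ref{eq:dens}) and (\ref{eq:crude}) show that
\begin{equation}\label{eq:rk}
m_2\to0\quad\Longrightarrow\quad r_k\to\phi(a)^k\ \text{ uniformly on }I^k~.
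\end{equation}
Clearly (ii) implies (i). The other implications take three steps.

\vspace{2mm}\noindent{\bf Step 1: (iii) implies (ii).}
Fix $L$ and $k$. Let $N''$ be the number of indices that belong to a $k$-edge contained in $W$, and
let $N'=N-N''$. There are at most $Cm_2n^2$ $k$-edges, and a pair with $|\rho_{ij}|<1/2$ lies in
$W$ with probability at most $Cn^{-2}$. Hence
\[ \PP(A_k)\le\EE N''\le\kappa_L+Cm_2\to0~. \]
Any $k+1$ of the other $N'$ indices form a good set. So $\binom{N'}{k+1}\le T_{k+1}$, and
$\EE(N')^{k+1}\le C$ by (\ref{eq:crude}). For fixed $\lambda$ it follows that
\[ \EE[N;N>\lambda/2]\le2\,\EE[N';N'>\lambda/4]+2\,\EE N''\le C\lambda^{-k}+o(1)~. \]
By Lemma~\ref{l:cover},
\[ \EE[T_k;A_k]\le\lambda^k\,\PP(A_k)+\EE[T_k;N>\lambda]\le C/\lambda+o(1)~. \]
As $\lambda$ is arbitrary, $\EE[T_k;A_k]\to0$. Now (\ref{eq:rk}) and Corollary~\ref{c:sieve} give
(ii).

\vspace{2mm}\noindent{\bf Step 2: (i) implies $m_2\to0$.}
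Since $N\to\Pi$ in distribution and $\EE N\to\EE\Pi$, the variables $N$ are uniformly integrable.
In particular, $\EE|N-\mu|\to\EE|\Pi-\mu|\le\sqrt\mu$.

Pass to a subsequence along which $n^{-2}\sum_{i,j}\delta_{\rho_{ij}}$ tends to a probability
measure $\nu$ on $[-1,1]$. We must show that $\nu=\delta_0$. Fix $\omega\in\RR$ and put
$\Psi=n^{-1}\sum_je^{\ii\omega H_j}$, so that $|\Psi|\le1$ and $\EE\Psi\to e^{-\omega^2/2}$. Given
$H_i=h$, the variable $H_j$ is distributed as
\[ \rho_{ij}h+\sqrt{1-\rho_{ij}^2}\,\sqrt{d-h^2}\;\zeta~, \]
where $\zeta$ is a coordinate of a uniform point of $S^{d-2}$. Uniformly in $i,j$ and in
$h\in a+I/n$, we therefore have
\[ \EE\big[e^{\ii\omega H_j}\,\big|\,H_i=h\big]
=\exp\big(\ii\omega a\rho_{ij}-\omega^2(1-\rho_{ij}^2)/2\big)+o(1)~. \]
Hence
\[ \EE[(N-\mu)\Psi]\to\mu e^{-\omega^2/2}
\Big(\int e^{\ii\omega a\rho+\omega^2\rho^2/2}\,d\nu(\rho)-1\Big)~. \]
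The limit is at most $\sqrt\mu$ in absolute value. Letting $L\to\infty$, we see that the integral
equals $1$ for all real $\omega$. It is an entire function of $\omega$, so we may substitute
$\omega=-\ii z$:
\[ \int e^{az\rho-z^2\rho^2/2}\,d\nu(\rho)=1~,\qquad z\in\RR~. \]
The integrand is bounded by $e^{a^2/2}$ and tends to $\1_{\{\rho=0\}}$ as $z\to\infty$. Thus
$\nu(\{0\})=1$.

\vspace{2mm}\noindent{\bf Step 3: (i) implies $\kappa_L\to0$.}
Let $Q=\binom N2-T_2$ be the number of unordered pairs in $W$ with $|\rho_{ij}|>1/4$. By Step~2 and
(\ref{eq:rk}), $\EE T_2\to\mu^2/2$. For fixed $\lambda$, (i) gives
\[ \lim\EE\Big[\binom N2;N\le\lambda\Big]\le\EE\binom\Pi2=\frac{\mu^2}2~. \]
Subtracting, we get $\limsup\EE[Q;N\le\lambda]\le\limsup\EE[T_2;N>\lambda]$. Also
\[ \kappa_L\le\EE\min(N,2Q)\le2\,\EE[Q;N\le\lambda]+\EE[N;N>\lambda]~. \]
Lemma~\ref{l:cover} and the uniform integrability of $N$ now yield
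\[ \limsup\kappa_L\le C(1+\lambda)\,\EE[\Pi;\Pi>\lambda/2]+C/\lambda~. \]
The right-hand side tends to zero as $\lambda\to\infty$. \qed

\section{Proof of Theorem \ref{t:2}}

Let $\delta=\En+1/n+a^2m_1\sqrt{m_2}$. With $\bar x=n^{-1}\sum x_j$ and
$\Sigma=n^{-1}\sum x_jx_j^T$, we have $m_1=|\bar x|^2\le\sqrt{m_2}$ and
$m_2=\operatorname{tr}\Sigma^2\ge\max(1/d,1/n)$. So the second assertion of the theorem follows
from the first. Moreover,
\begin{equation}\label{eq:m3}
d^{-3/2}\le m_2^{3/2}\le n^{-2}\sum_{i,j}|\rho_{ij}|^3\le\En+1/n\le\delta~.
\end{equation}
The left-hand side in the theorem is bounded, so we may assume that $n$ and $d$ are large. Put
$m=\lceil2\log d\rceil$.

\vspace{2mm}\noindent{\bf Step 1.} We show that, uniformly on $I^k$ and for $1\le k\le m$,
\begin{equation}\label{eq:exp}
r_k=\phi(a)^k\Big(1+k\alpha+\binom k2\beta\Big)+O(C^k\delta)~.
\end{equation}
We write $O^*(\cdot)$ for a bound whose implied constant is at most $Ck^C$. For
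$J=(j_1,\dots,j_k)\in\{1,\dots,n\}^k$, write the Gram matrix as $\Id+B$, and set
\[ b=(\operatorname{tr}B^2)^{1/2}~,\qquad s=\<B\1,\1\>~,\qquad\tau=b+d^{-1/2}~. \]

Let $J$ be good, so that $b\le1/2$. Let $h=a\1+t/n$ and $q=\<(\Id+B)^{-1}h,h\>\le Ck$. Taylor's and
Stirling's formulas give
\begin{align*}
q&=a^2\big(k-s+|B\1|^2\big)+O^*(b^3+1/n)~,\\
\log\det(\Id+B)&=-b^2/2+O(b^3)~,\\
\log c_{d,k}&=-\frac k2\log(2\pi)-\frac{k(k+2)}{4d}+O^*(d^{-2})~,\\
\frac{d-k-2}2\log\Big(1-\frac qd\Big)&=-\frac q2+\frac{2(k+2)q-q^2}{4d}+O^*(d^{-2})~.
\end{align*}
In the terms of order $1/d$ we may replace $q$ by $ka^2$, at a cost of $O^*(\tau^3+1/n)$. These
terms then add up to
\[ \gamma_k=-\frac{k^2a^4-2k(k+2)a^2+k(k+2)}{4d}=k\alpha-\frac{k(k-1)(a^2-1)^2}{4d}~. \]
Thus $y=\log\big(p_J(h)/\phi(a)^k\big)$ satisfies $|y|\le Ck$ and
\[ y=\frac{a^2s}2+\frac{b^2}4-\frac{a^2|B\1|^2}2+\gamma_k+O^*(\tau^3+1/n)~. \]
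Using $|e^y-1-y-y^2/2|\le|y|^3e^{|y|}$, we obtain
\begin{multline}\label{eq:pJ}
\1_{\{J\text{ good}\}}\frac{p_J(h)}{\phi(a)^k}
=1+\frac{a^2s}2+\frac{b^2}4-\frac{a^2|B\1|^2}2+\frac{a^4s^2}8+\gamma_k\\
+O\big(C^k(\tau^3+1/n)\big)~.
\end{multline}
This remains true, with left-hand side zero, when $J$ is not good, and in particular when it has a
repeated index. Indeed, in that case $\tau>1/(2k)$, while the explicit terms are $O^*(1)$.

Now average (\ref{eq:pJ}) over all $n^k$ tuples. By (\ref{eq:m3}), the average of $\tau^3$ is
$O^*(\delta)$. The averages of $s$ and $b^2$ are $k(k-1)m_1$ and $k(k-1)m_2$. The averages of
$\rho_{j_1j_2}\rho_{j_1j_3}$ and $\rho_{j_1j_2}\rho_{j_3j_4}$ are $\<\Sigma\bar x,\bar x\>$ and
$m_1^2$, and both lie in $[0,m_1\sqrt{m_2}]$. Hence the averages of $|B\1|^2$ and $s^2$ are
$k(k-1)m_2$ and $2k(k-1)m_2$, up to $O^*(m_1\sqrt{m_2})$. The total coefficient of $m_2$ is
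$k(k-1)(a^2-1)^2/4$, and (\ref{eq:exp}) follows.

\vspace{2mm}\noindent{\bf Step 2.} Insert (\ref{eq:exp}) and Lemma~\ref{l:flag} into
Lemma~\ref{l:sieve}. Since $\sum_{k\ge m}C^k/k!\le e^{eC-m}=O(d^{-2})=O(\delta)$, we get,
uniformly in $f$,
\[ \EE f(\xi_a|_I)=\sum_{k\ge0}\frac{\phi(a)^k}{k!}\Big(1+k\alpha+\binom k2\beta\Big)\int_{I^k}\hat f
+O(\delta)~. \]
If $\Phi(z)$ denotes either side of (\ref{eq:pois}), the series equals
$\Phi(1)+\alpha\Phi'(1)+\frac\beta2\Phi''(1)$. Taking $\Pi=\eta(I)$, we conclude that
\begin{gather*}
\EE f(\xi_a|_I)-\EE f(\eta|_I)=\EE\big[f(\eta|_I)\,g(\Pi)\big]+O(\delta)~,\\
g(\Pi)=\alpha(\Pi-\mu)+\tfrac\beta2\big((\Pi-\mu)^2-\Pi\big)~.
\end{gather*}
As $\EE g(\Pi)=0$, the supremum of $|\EE[f(\eta|_I)g(\Pi)]|$ over $0\le f\le1$ is
$\frac12\EE|g(\Pi)|$. \qed

\section{Proof of Theorem \ref{t:3}}

We use two published results. The first is due to Rudelson and Vershynin \cite{RV}: if $X$ has
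independent coordinates with densities bounded by $K_0$, then its projection onto any
$k$-dimensional subspace has density at most $(C_0K_0)^k$, where $C_0$ is an absolute constant.
The second is the Brascamp--Lieb inequality in Ball's form \cite{Ba}: if $u_l\in\RR^k$ are unit
vectors, $c_l>0$ and $\sum c_lu_lu_l^T=\Id$, then for integrable $g_l\ge0$
\begin{equation}\label{eq:bl}
\int_{\RR^k}\prod_lg_l(\<z,u_l\>)^{c_l}\,dz\le\prod_l\Big(\int_\RR g_l\Big)^{c_l}~.
\end{equation}

By the first result, (B) holds, so Lemma~\ref{l:flag} and (\ref{eq:bss}) give
$\EE[T_k;A_k]\to0$. Condition (\ref{eq:bss}) also gives $m_2\to0$. This remains so when the
antipodal pairs are left out, because their number is at most $\#\{(i,j):x_i=x_j\}=O(n)$.

Thus all but $o(n^k)$ of the $k$-tuples $J$ have Gram matrix $M=\Id+o(1)$ and satisfy
$\max_{j\in J}\|x_j\|_\infty=o(1)$. By (\ref{eq:crude}) and Corollary~\ref{c:sieve}, it suffices to
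show that, along any sequence of such tuples, $p_J$ tends uniformly to the standard Gaussian
density.

Write $M^{-1/2}(H_j)_{j\in J}=\sum_lX_lv_l$, discarding the terms with $v_l=0$. Then
$\sum v_lv_l^T=\Id$ and $\max|v_l|\to0$. Let $\psi$ be the characteristic function of $X_1$. The
characteristic function $F(z)=\prod_l\psi(\<z,v_l\>)$ of the sum tends to $e^{-|z|^2/2}$ pointwise.
Next,
\[ \int_\RR|\psi(\eps s)|^{1/\eps^2}\,ds\to\sqrt{2\pi}\qquad(\eps\to0)~. \]
Indeed, for small $c$ the integrand is dominated by $e^{-s^2/4}$ on $|\eps s|\le c$. Elsewhere
$|\psi(\eps s)|\le\theta<1$, so that region contributes at most
$\eps^{-1}\theta^{1/\eps^2-2}\|\psi\|_2^2\to0$.

Apply (\ref{eq:bl}) with $c_l=|v_l|^2$, $u_l=v_l/|v_l|$ and $g_l(s)=|\psi(|v_l|s)|^{1/c_l}$. Since
$\sum c_l=k$, we get
\[ \limsup\int|F|\le(2\pi)^{k/2}=\int e^{-|z|^2/2}\,dz~. \]
By the lemmas of Fatou and Scheff\'e, $F\to e^{-|z|^2/2}$ in $L^1$. Fourier inversion gives the
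required uniform convergence. \qed

\section{Some remarks}\label{s:rem}

\newcounter{remnr}
\newcommand{\rem}{\stepcounter{remnr}\par\vspace{2mm}\noindent{\bf\arabic{remnr}.}\ }

\rem The condition $m_2\to0$ is the one under which Diaconis and Freedman \cite{DF} proved that the
empirical distribution of the $H_j$ is asymptotically Gaussian. It was observed in \cite{BSS} that
it does not imply a Poisson limit. Theorem~\ref{t:1} shows that a Poisson limit at even one level
$a$ implies it. If $|\rho_{ij}|\le1-c$ for all $i\ne j$, then $\kappa_L=O(m_2)$, so in this case
the two are equivalent.

\rem No condition on the multiset $\{\rho_{ij}\}_{i<j}$ alone, such as (\ref{eq:bss}), can be both
necessary and sufficient. Let $n=d=\ell(\ell-1)$. Form one configuration from $\ell$ copies of
$e_1$ and $n-\ell$ other basis vectors, and another from $n/2$ basis vectors taken twice each. The
multisets coincide, but $\kappa_L\to0$ for the first and $\kappa_L\to\mu$ for the second.

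\rem The linear dependence on $\En$ in Theorem~\ref{t:2} cannot be improved. Following
\cite[Remark~2]{BSS}, take $n-\ell$ basis vectors and repeat $\ell$ of them. Then $\En=2\ell/n$,
while $m_1$, $m_2$, $\alpha$ and $\beta$ are $O(1/n)$. By the second moment method, $\xi_a|_I$ has
a double point with probability at least $c\ell/n$, so $D_L\ge c\,\En$.

\rem We have not used the theorem of \cite{BSS}, although the computation of moments from
(\ref{eq:dens}) comes from there. The removal of correlated pairs is only sketched in that paper,
and Lemma~\ref{l:flag} supplies the estimate it needs. The example of the full cube given there
needs a correction, since its antipodal pairs contribute $n^2/2$ to (\ref{eq:bss}). The limit is
Poisson for $a\ne0$ by Theorem~\ref{t:2}, but not for $a=0$, where $\xi_0$ is symmetric.

\rem For spin systems, local Poisson statistics are known as the local REM property. Borgs, Chayes,
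Mertens and Nair \cite{BCMN} proved it for the cube (modulo its symmetry) with i.i.d.\ weights
having a finite second moment and a density in $L^{1+\eps}$. For bounded densities,
Theorem~\ref{t:3} extends their Poisson limit to all configurations satisfying its two
hypotheses. Bovier and Kurkova \cite{BK} gave general sufficient conditions. These require
stretched-exponential bounds on the proportion of correlated tuples, and a count of the linearly
dependent tuples of every order; Lemmas~\ref{l:sieve} and~\ref{l:flag} make such a count
unnecessary here. Their results also allow growing levels, and Concetti and Franchini \cite{CF}
treat randomly selected vertices of the cube in a different scaling. Our results concern fixed $a$
and $L$ only.

\rem Several ingredients are borrowed. Lemma~\ref{l:sieve} is a truncated inclusion--exclusion in
the manner of Bonferroni and Brun. The bound on $|Y|$ in Lemma~\ref{l:flag} is the usual trace
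(Welch) bound. Combining a reverse H\"older inequality for a Jacobian, such as (\ref{eq:rh}), with
a maximal function or covering argument is an idea from M\"uller's work on determinants \cite{M}.
The polynomials in Theorem~\ref{t:2} are the Charlier polynomials familiar from Poisson
approximation \cite{BHJ}. The use of (\ref{eq:bl}) for characteristic functions follows
\cite{Ba,RV}.

\rem The question raised in \cite{BSS} of which non-Poisson processes can occur as limits is not
settled here.

\end{document}
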